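\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hd}{H_{\mathrm{detect}}}
\newcommand{\Hl}{H_{\mathrm{localize}}}

\title{The Sample Complexity of Change Point Identification\\
under Bandit Feedback in Any Dimension and Any Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner adaptively queries points of an interval and receives observations
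whose distribution changes at a few unknown positions. It must locate every
significant change to precision $\eta$, with no false discovery, at confidence
$1-\delta$. Existing guarantees concern a shift in a scalar mean. We determine
the minimax sample complexity, up to numerical constants, for \emph{every}
dominated statistical model. It is a sum of two terms, each given by the size
of a non-adaptive test. In particular, the entire search for one change point
costs as much as a single two-sample test of level $\eta\delta$. The main step
turns an arbitrary test into a scalar summary of individual observations, on
which binary search can be run. For Gaussian vectors in dimension $d$, with
$m$ jumps of norm $\Delta$ and sparsity $k$ at spacing $s$, the complexity is
$\Delta^{-2}[s^{-1}\psi(\log\frac m\delta)+m\,\psi(\log\frac1{\eta\delta})]$,
where $\psi(L)=L+k\log(1+\sqrt{dL}/k)$.
\end{abstract}

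\section{Introduction}

Many experiments return more than a number. Probing a material gives a
spectrum, a load test gives a histogram of delays, and a simulator gives an
image. When such an output changes abruptly with a control parameter, one
would like to find the critical values with few experiments. Usually one does
not know in advance which feature of the output will change.

The scalar problem, in which a query returns a noisy value of a step function,
has been analyzed by \citet{LPa,LPb} and \citet{GT}. For $m$ jumps of size
$\Delta$ at spacing $s$, \citet{GT} obtain an expected budget of
\begin{equation}\label{eq:scalar}
\frac{1}{s\Delta^2}+\frac{m}{\Delta^2}\log\frac1{\eta\delta}
\end{equation}
up to logarithmic factors, together with lower bounds. The first term pays for
finding intervals that contain a change. The second pays for a binary search
in each of them. Among the extensions they leave open are vector-valued
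observations, and the identification of all changes above a threshold when
their number is not given.

For vectors, they suggest keeping the algorithm and substituting a
multivariate two-sample test. In dimension $d$ such a test needs
$\sqrt d/\Delta^2$ observations, so a search with $L$ steps would cost
$\sqrt d\,L/\Delta^2$. A rough calculation indicates that this is wasteful.
After $n$ queries at both ends of the interval, the estimated jump has squared
correlation about $n\Delta^2/d$ with the true one. A search step on the
projected data then costs $d/(n\Delta^4)$, and optimizing over $n$ gives a
total of $\sqrt{dL}/\Delta^2$. This is also the cost of \emph{one} test of
level $e^{-L}$.

\paragraph{Open questions.}
(i)~What is the optimal joint dependence on dimension, sparsity, spacing,
precision and confidence? (ii)~Is the agreement between a whole search and a
single test special to Gaussian means? (iii)~What replaces~\eqref{eq:scalar}
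when a change has no jump size and no direction on which to project?

\paragraph{Contributions.}
We answer the three questions.
\begin{enumerate}
\item For every model, the minimax expected budget is of order $\Hd+\Hl$
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). Here $\Hl$ is $m$ times the
size of a two-sample test of level $\eta\delta$. The term $\Hd$ is the cost of
$1/s$ tests of constant level that share $m$ reference samples. The constants
are numerical, and no logarithmic factor is lost.
\item The upper bound rests on a result about testing
(Theorem~\ref{thm:witness}). Any test of size $\ell$ and level $e^{-L}$ can be
used to learn, from $2\ell$ observations, a function that separates the two
distributions with $O(1+\ell/L)$ further observations. Thus one very confident
decision can be exchanged for $L$ adaptively chosen ones. It is enough to
start from a test that is valid under the model's own null hypothesis
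(Proposition~\ref{prop:tournament}).
\item We deduce the exact rate for dense and sparse Gaussian jumps
(Corollary~\ref{cor:gauss}), and for a single change between arbitrary
distributions on $d$ symbols (Corollary~\ref{cor:single}).
\end{enumerate}

\paragraph{Batch change point detection.}
For high-dimensional means observed on a fixed grid, \citet{WS} project on an
estimated sparse direction, and \citet{LGS} and \citet{PCV} find the minimax
detection thresholds. The function $\psi$ in our Gaussian rate is the one
found by \citet{PCV}. Our criterion, which asks for all significant changes
and no spurious ones, follows that paper and \citet{VFLR}.

\paragraph{Two-sample testing and classification.}
A learned classifier or witness function gives a two-sample test
\citep{KJSM,SR}. \citet{GHP} prove that this approach is minimax optimal, or
nearly so, in several discrete, smooth and Gaussian models, and \citet{GP}
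study the trade-off between training and test sample sizes. \citet{KBW} prove
the optimality of permutation tests in a number of models. We need the
converse direction, from a test to a classifier, in an arbitrary model. Our
proofs combine three existing ideas: the next-bit predictor of \citet{Yao} in
its logarithmic-loss form \citep{VZ}, the forward and reverse martingale
argument of \citet{ACSZ}, and the tournament count used by \citet{BCRT}.

\paragraph{Active change point detection.}
Multistage designs go back to \citet{HM} and \citet{LBM}, and the bandit
formulation to \citet{HKK}. The closest results to ours are those of
\citet{LPa,LPb} and \citet{GT}, all for scalar observations. In Gaussian
clustering with bandit feedback, \citet{TCGV} obtain a related square-root
saving by learning the centers once and reusing them. \citet{GTV} study a
version in which each query reveals one coordinate.

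\paragraph{Outline.}
Section~\ref{sec:setting} defines the problem and the two complexity terms.
Sections~\ref{sec:alg} and~\ref{sec:lower} give the upper and lower bounds.
Section~\ref{sec:rates} derives explicit rates, and
Section~\ref{sec:discussion} discusses their scope. The appendices contain the
proofs.

\section{Problem formulation and notation}\label{sec:setting}

Observations lie in a measurable space $\Y$. By a \emph{distribution} we mean
a probability measure with a density with respect to a fixed $\sigma$-finite
measure on $\Y$. An \emph{environment} is a right-continuous step function
$x\mapsto\nu_x$ from $[0,1]$ to distributions, with at most $m$ change points,
all in $(0,1)$. A query at $x$ returns an independent draw from $\nu_x$. An
algorithm chooses its queries adaptively, stops after $\T$ of them, and
returns a finite list of points. Algorithms and tests may be randomized.

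A \emph{model} $\M$ is any nonempty set of pairs $(P,Q)$ of distinct
distributions. It describes the changes that must be found. Given a spacing
$s$, a change point $x^*$ is \emph{significant} if, for some $(P,Q)\in\M$, the
environment equals $P$ on $[x^*-s,x^*)\cap[0,1]$ and $Q$ on
$[x^*,x^*+s)\cap[0,1]$. The other change points are arbitrary.

\begin{definition}[$(\delta,\eta)$-correctness]\label{def:correct}
An algorithm is $(\delta,\eta)$-correct if, in every environment, the
following both hold with probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] every significant change point is within $\eta$ of a returned point;
\item[(b)] the returned points can be matched to distinct change points, each
within $\eta$ of its match.
\end{enumerate}
\end{definition}

The learner knows $\M,m,s,\eta,\delta$. The minimax sample complexity is
\[
\T^*=\inf_{\pi}\ \sup_{\nu}\ \E_{\pi,\nu}[\T],
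\]
where $\pi$ ranges over the $(\delta,\eta)$-correct algorithms. Except in
Corollary~\ref{cor:single}, we assume
\begin{equation}\label{eq:range}
m\ge3,\qquad 0<\eta\le s\le\frac1{3m},\qquad 0<\delta\le10^{-4}.
\end{equation}
The symbols $\lesssim,\gtrsim,\asymp$, $O(\cdot)$ and $C$ refer to numerical
constants. In particular, these do not depend on $\Y$ or $\M$.

We express $\T^*$ through two testing problems with fixed sample sizes.

\begin{definition}[Screening and certifying tests]\label{def:tests}
A \emph{screening test} of size $(n_0,n_1)$ and error $\beta$ sees $n_0$ draws
from a reference $R$, and $n_1$ draws from each of $P$ and $Q$. It either
\emph{flags} or \emph{clears}, subject to:
\begin{itemize}
\item if $R=P=Q$, it flags with probability at most $1/8$;
\item if $(P,Q)\in\M$, it clears with probability at most $\beta$, whatever
$R$ is.
\end{itemize}
A \emph{certifying test} of size $n$ and errors $(\alpha,\beta)$ sees $n$
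draws from each of $P$ and $Q$. It \emph{rejects}, \emph{accepts} or
\emph{abstains}, subject to:
\begin{itemize}
\item if $P=Q$, it rejects with probability at most $\alpha$;
\item if $(P,Q)\in\M$, it accepts with probability at most $\beta$;
\item for all $P$ and $Q$, it abstains with probability at most $1/8$.
\end{itemize}
\end{definition}

A usual two-sample test is a certifying test that never abstains. Abstention
also covers sequential tests, truncated at eight times their largest expected
length. The two complexity terms are
\begin{align}
\Hd&=\min\{\,mn_0+n_1/s:\ \text{a screening test has size $(n_0,n_1)$ and
error $\delta/m$}\,\},\label{eq:Hd}\\
\Hl&=\min\{\,mn:\ \text{a certifying test has size $n$ and errors
$(\eta\delta,\delta/m)$}\,\},\label{eq:Hl}
\end{align}
with $\min\emptyset=\infty$.

\section{Algorithmic method and guarantees}\label{sec:alg}

\subsection{Detection of change points}

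Let $K=\lceil1/s\rceil$ and $z_i=i/K$, and call the intervals $(z_{i-1},z_i]$
\emph{cells}. If a cell contains a significant change point, then it contains
no other change point, and the distributions at its endpoints form a pair in
$\M$.

\paragraph{Procedure.}
\texttt{Scan} (Algorithm~\ref{alg:scan}) visits the cells in order and repeats
the screening test on each until at least half of the runs clear it. The
reference sample may be expensive, so it is carried from cell to cell. Each
cell earns the current reference three runs of credit. If the credit runs out,
then either there is a change or the reference is a poor one. The cell becomes
a candidate, and the reference is replaced.

\begin{algorithm}[ht]
\caption{\texttt{Scan}}\label{alg:scan}
\begin{algorithmic}[1]
\Require a screening test of size $(n_0,n_1)$
\Ensure a set $\mathcal I$ of candidate cells, initially empty
\For{$i=1,\dots,K$}
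  \If{no reference is stored}
    \State store $n_0$ observations at $z_{i-1}$ as the reference;
    $\mathrm{credit}\gets0$
  \EndIf
  \State $\mathrm{credit}\gets\mathrm{credit}+3$
  \Repeat
    \State run the test on the reference and $n_1$ fresh observations at each
    of $z_{i-1},z_i$
    \State $\mathrm{credit}\gets\mathrm{credit}-1$
  \Until{at least half of the runs on this cell have cleared, or
  $\mathrm{credit}=0$}
  \If{fewer than half of them have cleared}
    \State add $(z_{i-1},z_i]$ to $\mathcal I$ and erase the reference
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:scan}
Suppose that the screening test has error $\beta$. In every environment,
\texttt{Scan} makes at most $10mn_0+6Kn_1$ queries in expectation, and
$\E|\mathcal I|\le9m$. A given cell containing a significant change point is
absent from $\mathcal I$ with probability at most $20m\beta$.
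\end{lemma}

\subsection{From a test to a witness}\label{sec:witness}

A \emph{labelled observation} from $(P,Q)$ is a pair $Z=(\sigma,Y)$, where
$\sigma$ is uniform on $\{-1,1\}$, and $Y$ is drawn from $P$ if $\sigma=-1$
and from $Q$ if $\sigma=1$. One query produces one labelled observation from
the endpoints of a cell.

A \emph{label test} of size $\ell$ is a measurable function
$\Phi:\{-1,1\}^\ell\times\Y^\ell\to[0,1]$. Its \emph{power} at $(P,Q)$ is its
expectation on $\ell$ independent labelled observations from $(P,Q)$. It has
\emph{level} $e^{-L}$ if its power is at most $e^{-L}$ whenever $P=Q$. Given
$\ell$ and $L>0$, a function $g:\Y\to[-1,1]$ is a \emph{$c$-witness} for
$(P,Q)$ if
\begin{equation}\label{eq:witness}
\E[\sigma g(Y)]\ \ge\ c\,\big(\E[g(Y)^2]+L/\ell\big).
\end{equation}
For constant $c$, the scalar $g(Y)$ then has squared signal-to-noise ratio at
least of order $L/\ell$.

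\paragraph{Procedure.}
Put $W=\exp(L\Phi)$. For $0\le i\le\ell$, let $W_i$ be the average of $W$ over
all values of the labels $\sigma_{i+1},\dots,\sigma_\ell$. Since $W_{i-1}$ is
the average of $W_i$ over $\sigma_i$, we can write
\begin{equation}\label{eq:bets}
W_i=(1+\sigma_ib_i)\,W_{i-1},\qquad
b_i=b_i(\sigma_1,\dots,\sigma_{i-1};\,y_1,\dots,y_\ell)\in(-1,1).
\end{equation}
\texttt{LearnWitness} draws labelled observations $Z_1,\dots,Z_{2\ell}$. For
$\ell<t\le2\ell$ and $y\in\Y$, it defines $g_t(y)$ as the expected value of
$b_i$ in the following experiment. Choose a uniform position
$i\in\{1,\dots,\ell\}$ and put $y$ there. Fill the other positions by sampling
without replacement from $Z_1,\dots,Z_{t-1}$. No label is needed for $y$,
because $b_i$ does not depend on $\sigma_i$. The output is
$g=\ell^{-1}\sum_{t=\ell+1}^{2\ell}g_t$.

\begin{theorem}\label{thm:witness}
Let $\Phi$ be any label test of size $\ell$ and level $e^{-L}$, with power at
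least $1-\gamma$ at $(P,Q)$. With probability at least
$1-2\gamma-4e^{-L/384}$, \texttt{LearnWitness} returns a
$\frac1{16}$-witness for $(P,Q)$.
\end{theorem}

\subsection{Main algorithm and guarantees}

Take tests attaining~\eqref{eq:Hd} and~\eqref{eq:Hl}. By repetition
(Lemma~\ref{lem:amplify}), reduce their errors to $\alpha=(\eta\delta)^{200}$
and $\beta=(\delta/m)^{200}$. This multiplies their sizes by a constant, and
we denote the new sizes by $(n_0,n_1)$ and $n$.

Define a label test $\Phi$ of size $\ell=96n$ as follows. Use the first $12n$
observations of each label for twelve independent runs of the certifying test,
and let $\Phi$ be the probability that some run rejects. Set $\Phi=0$ if a
label occurs fewer than $12n$ times. This test has level $e^{-L}$, where
$L=\log(1/(12\alpha))$. Algorithm~\ref{alg:main} then has four steps.

\paragraph{(i) Detection.}
\texttt{Scan} produces the candidate cells.

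\paragraph{(ii) Learning the change.}
On a candidate $(a,b]$, we alternate between the certifying test and
\texttt{LearnWitness}. This continues until the cell is dropped or a witness
has been verified.

\paragraph{(iii) Refinement.}
\texttt{Bisect}$(g,a,b)$ splits $(a,b]$ into $\lceil1/\eta\rceil$ equal parts
and runs noisy binary search \citep{FRPU} with error probability $e^{-2L}$. To
compare a point $x$ with the change point, it averages $g$ over
$\lceil96\cdot64^2\ell/L\rceil$ fresh observations at each of $a$, $x$ and
$b$. It places $x$ on the side whose average is closer to the average at $x$.

\paragraph{(iv) Verification.}
\texttt{Verify}$_c(g,a,b)$ draws $\lceil64\ell/c^2\rceil$ labelled
observations from $(\nu_a,\nu_b)$. It passes if the empirical version
of~\eqref{eq:witness} holds with $c/2$ in place of $c$.

\begin{algorithm}[ht]
\caption{\texttt{ScanAndLocalize}}\label{alg:main}
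\begin{algorithmic}[1]
\State $\mathcal I\gets\texttt{Scan}$ \Comment{(i)}
\For{$(a,b]\in\mathcal I$}
  \Repeat \Comment{(ii)}
    \State run the certifying test on fresh observations at $a$ and $b$
    \State if at least half of its runs on this cell have accepted, go to the
    next cell
    \State $g\gets\texttt{LearnWitness}$ on $(\nu_a,\nu_b)$
  \Until{$\texttt{Verify}_{1/16}(g,a,b)$ passes}
  \State $(a',b']\gets\texttt{Bisect}(g,a,b)$ \Comment{(iii)}
  \State if $\texttt{Verify}_{1/64}(g,a',b')$ passes, add $b'$ to the output
  \Comment{(iv)}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Assume~\eqref{eq:range}. For every model with $\Hd+\Hl<\infty$,
Algorithm~\ref{alg:main} is $(\delta,\eta)$-correct, and in every environment
\[
\E[\T]\ \lesssim\ \Hd+\Hl .
\]
\end{theorem}

\paragraph{Intuition.}
A test of level $e^{-L}$ singles out about a fraction $e^{-L}$ of all
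labellings of the data, and the true labelling is usually among them. It
therefore holds about $L$ nats of information on $\ell$ labels. The witness
delivers this information at the rate of $L/\ell$ nats per new observation. So
$O(\ell)$ further queries are enough to choose among $e^{L}$ positions.

\paragraph{Sketch of proof.}
By~\eqref{eq:bets}, the bets $b_i$ multiply a gambler's wealth by about $e^L$
on a sample that is rejected. However, they look at all of
$y_1,\dots,y_\ell$, so they need not predict well on fresh data. Averaging
over positions and subsamples makes $g_t$ symmetric in its training data. A
martingale run backwards in $t$ then shows that the $g_t$ gain on the observed
sequence. A martingale run forwards transfers the gain to a fresh observation.
This proves Theorem~\ref{thm:witness}.

In step~(ii), every pair of distributions is either often accepted or often
rejected. In the first case the cell is soon dropped, and in the second a
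witness is soon found. Hence each of the $O(m)$ candidates costs $O(n)$ in
expectation, even when it contains changes from outside the model. The details
are in Appendix~\ref{app:upper}.

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:range}. For every model, $\T^*\gtrsim\Hd+\Hl$. Together with
Theorem~\ref{thm:upper}, this gives
\[
\T^*\ \asymp\ \Hd+\Hl .
\]
\end{theorem}

\begin{proof}[Sketch of proof]
We turn an algorithm with expected budget $T$ into the two tests. Divide
$[0,1]$ into about $m/4$ regions. Plant the distributions under test at a
random position of a random region, and simulate the other regions
independently from a prior. The planted region receives $O(T/m)$ queries on
average. Under the null hypothesis, the algorithm learns nothing about the
planted position. It therefore queries a window of width $2s$ around that
position only $O(Ts)$ times, and rarely returns a point within $\eta$ of it.
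The posterior is a product over regions, which converts a total error $\delta$
into an error $O(\delta/m)$ per region. A minimax argument then removes the
prior. See Appendix~\ref{app:lower}.
\end{proof}

\section{Explicit rates}\label{sec:rates}

Definition~\ref{def:tests} asks for validity under every null distribution,
whereas most published tests are calibrated within a model. This restriction
can be removed at little cost. Let $n_\M(\epsilon)$ be the smallest $n$ for
which some test, with $n$ draws per sample, tells $(P,P)$ from $(P,Q)$ with
both errors at most $\epsilon$, for all $(P,Q)\in\M$. Put
\[
\bar n(\epsilon)=n_\M(\epsilon)+\log(1/\epsilon).
\]

\begin{proposition}\label{prop:tournament}
Let $\epsilon\le1/8$ with $\bar n(\epsilon)<\infty$, and let $r\ge1$ be an
integer. There is a label test of size $O(r\,\bar n(\epsilon))$ and level
$\epsilon^r$, with power at least $1-\epsilon^r$ throughout $\M$.
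Consequently, in every model,
\begin{equation}\label{eq:plugin}
\T^*\ \lesssim\ \frac{\bar n(\delta/m)}{s}+m\,\bar n(\eta\delta).
\end{equation}
\end{proposition}

\paragraph{Vector-valued step functions.}
For Gaussian mean shifts, the bound~\eqref{eq:plugin} is sharp.

\begin{corollary}\label{cor:gauss}
Let $1\le k\le d$ and $0<\Delta\le1$. Let $\M$ consist of the pairs
$(\mathcal N(\mu,I_d),\mathcal N(\mu',I_d))$ with $\|\mu-\mu'\|_0\le k$ and
$\|\mu-\mu'\|_2\ge\Delta$. Under~\eqref{eq:range},
\[
\T^*\ \asymp\ \frac{\psi\big(\log\frac m\delta\big)}{s\Delta^2}
+\frac{m\,\psi\big(\log\frac1{\eta\delta}\big)}{\Delta^2},
\qquad
\psi(L)=L+k\log\Big(1+\frac{\sqrt{dL}}k\Big).
\]
The lower bound holds even if all environments are Gaussian and all their
change points are significant.
\end{corollary}

For dense jumps, $\psi(L)\asymp L+\sqrt{dL}$, whereas a fresh test at each of
$L$ search steps costs $L\sqrt d$. For $k=1$ we have $\psi(L)\asymp L+\log d$,
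against $L\log(ed)$.

\paragraph{A single change under a fixed budget.}
Suppose that there is exactly one change point and that its pair lies in $\M$.
Let $T_1(\eta)$ be the smallest deterministic budget that locates it within
$\eta$ with probability at least $1-\eta$.

\begin{corollary}\label{cor:single}
For every model and every $\eta\le1/16$, we have
$T_1(\eta)\asymp\bar n(\eta)$.
\end{corollary}

Thus every sharp high-confidence rate for two-sample testing is also a sharp
localization rate. For example, let $\M$ be the set of pairs on $d\ge2$
symbols at total variation distance at least $\rho$, with $\rho$ below a small
constant. \citet{DGKPP} prove that $n_\M(e^{-L})$ has the order of the
right-hand side below. Hence, with $L=\log(1/\eta)$,
\[
T_1(\eta)\ \asymp\ \frac{d^{2/3}L^{1/3}}{\rho^{4/3}}
+\frac{\sqrt{dL}+L}{\rho^2}.
\]

\paragraph{Detection can cost less than one test per cell.}
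In the same discrete model, Appendix~\ref{app:rates} shows that
\begin{equation}\label{eq:discrete}
\Hd\ \lesssim\ \Big[m^{1/3}\Big(\frac d{s\rho^2}\Big)^{2/3}
+\frac{\sqrt d}{s\rho^2}\Big]\log\frac m\delta .
\end{equation}
A separate test on each cell costs at least of order $d^{2/3}/(s\rho^{4/3})$.
For large alphabets the first term of~\eqref{eq:discrete} dominates, and it
grows only as $s^{-2/3}$. So the reference sample cannot be dropped from
Definition~\ref{def:tests}, and the factor $1/s$ in~\eqref{eq:scalar} is not
universal.

\section{Discussion}\label{sec:discussion}

\paragraph{Comparison with \citet{GT}.}
Their split into detection and localization holds in every model, up to
constants. Both steps must reuse information to reach the optimum: detection
shares reference samples across cells, and localization shares a witness
across scales.

Their formulation prescribes a number $N$ of change points to return, and our
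algorithm also applies to it. Use $\beta=(10^{-4}/m)^{200}$, and repeat the
algorithm until one run returns at least $N$ points. In run $j$, use
$\alpha=(2^{-j}\eta\delta)^{200}$. By the bounds in
Appendix~\ref{app:main}, run $j$ makes a false discovery with probability at
most $2^{-j}\delta$, and finds all significant changes with probability at
least $1/2$. Its expected cost grows at most linearly in $j$. If there are at
least $N$ significant changes, the total expected budget is therefore
$O(\Hd+\Hl)$, with $\Hd$ evaluated at constant confidence.

\paragraph{Consequences for testing.}
Apply \texttt{LearnWitness} to the test of Proposition~\ref{prop:tournament},
with $r$ a large constant, and then run \texttt{Verify}$_{1/16}$. The result
is a two-sample test of size $O(\bar n(\epsilon))$ with both errors at most
$\epsilon$. Thus, in every model, learning a scalar score on one part of the
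data and testing it on the rest is optimal among tests that are valid under
all null distributions. The additive $\log(1/\epsilon)$ is necessary for such
tests, by~\eqref{eq:minsize} below.

\paragraph{Limitations.}
Our guarantees are minimax for given $\M$, $m$ and $s$. Unlike the scalar
algorithm of \citet{GT}, ours does not adapt to the size and spacing of each
jump. The generic witness is an average of exponentially many terms, and we
make no claim about running time. The constants are large, and we report no
experiments.

\appendix

\section{Proofs of upper bounds}\label{app:upper}

\subsection{Elementary tools}

The running averages of i.i.d.\ nonnegative variables form a reverse
martingale, so
\begin{equation}\label{eq:maximal}
\P(\exists j\ge1:\ \xi_1+\dots+\xi_j\ge uj)\le\E[\xi_1]/u .
\end{equation}
In independent trials with success probability $p$, let $\tau$ be the first
$j\ge1$ such that at least half of the first $j$ trials succeed. Then
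\begin{equation}\label{eq:majority}
\P(\tau<\infty)\le2p,\qquad\text{and}\qquad
\E\tau=1+\frac{1-p}{2p-1}\ \text{ if }p>\tfrac12 .
\end{equation}
The first claim follows from~\eqref{eq:maximal}. For the second, after an
initial failure, a simple random walk with drift $2p-1$ must climb one step.

Let $X\in[-1,1]$ be a random variable, let $0<c\le1/4$, and put $\theta=c/8$
and $V=X-\frac c2X^2$. We have $V^2\le2X^2$, and $e^x\le1+x+x^2$ on $[-1,1]$.
Therefore
\begin{equation}\label{eq:mgf}
\E e^{-\theta V}\le\exp\big(-\theta\,\E[X-cX^2]\big),\qquad
\E e^{\theta V}\le\exp\big(\theta\,\E[X-\tfrac c4X^2]\big).
\end{equation}
The same bounds hold for conditional expectations.

Suppose that a test with $n$ draws per sample rejects with probability at most
$\alpha$ under every null, and with probability $p$ at $(P,Q)$. The mixture
$R=(P+Q)/2$ satisfies
$R^{\otimes2n}\ge4^{-n}P^{\otimes n}\otimes Q^{\otimes n}$. Hence
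\begin{equation}\label{eq:minsize}
\alpha\ge4^{-n}p .
\end{equation}

\begin{lemma}\label{lem:amplify}
Let $\alpha,\beta\le2^{-8}$, and let $r\ge1$ be an integer. By multiplying its
size by $8r$, one can turn a certifying test with errors $(\alpha,\beta)$ into
one with errors $(\alpha^r,\beta^r)$. The same holds for a screening test and
its error $\beta$.
\end{lemma}

\begin{proof}
Make $8r$ independent runs. Reject if at least $2r$ runs reject. Otherwise,
accept if at least $2r$ runs accept, and abstain if not. The errors are at
most $2^{8r}\alpha^{2r}\le\alpha^r$ and $2^{8r}\beta^{2r}\le\beta^r$.
Abstention requires at least $4r$ abstaining runs, which has probability at
most $2^{8r}8^{-4r}\le1/8$. For screening, flag if at least $4r$ runs flag.
The same estimates apply.
\end{proof}

\subsection{Detection}

\begin{proof}[Proof of Lemma~\ref{lem:scan}]
Call a cell \emph{quiet} if its endpoints have the same distribution. At most
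$m$ cells are not quiet, so the quiet cells form at most $m+1$ blocks of
consecutive cells. Within a block, all endpoints have the same distribution
$R$.

Suppose that a cell of a block becomes a candidate and that the block
continues. A fresh reference is then drawn from $R$. By Markov's inequality,
with probability at least $1/2$ this reference has conditional flag
probability at most $1/4$ on the block. Fix such a reference. Let
$\tau_1,\tau_2,\dots$ be the numbers of runs that the following cells of the
block would use with unlimited credit. They are i.i.d., with mean at most
$3/2$ by~\eqref{eq:majority}. By~\eqref{eq:maximal}, with probability at least
$1/2$ we have $\tau_1+\dots+\tau_j<3j$ for all $j$. In that case the block
produces no further candidate.

Thus each candidate is the last in its block with conditional probability at
least $1/4$. It follows that $\E|\mathcal I|\le m+4(m+1)\le9m$. The number of
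references is at most $1+|\mathcal I|$, so its mean is at most $10m$. The
total number of runs is at most $3K$. This proves the bound on the queries.

Now fix a cell with a significant change point. For a reference sample
$\omega$, let $p(\omega)$ be the probability that one run with $\omega$ clears
this cell. By~\eqref{eq:majority}, the cell is left out with probability at
most $2\E[p(\omega^*)]$, where $\omega^*$ is the reference used for it. The
law of $\omega^*$ is biased by its survival, so we bound $p(\omega^*)$ by the
sum of $p(\omega)$ over all references drawn. Given the past, each new
reference is an i.i.d.\ sample from some distribution, and so has
$\E[p(\omega)\mid\text{past}]\le\beta$. Hence $\E[p(\omega^*)]\le10m\beta$.
\end{proof}

\subsection{Learning a witness}

\begin{proof}[Proof of Theorem~\ref{thm:witness}]
Below, $\Phi$, $W_i$ and $b_i$ are evaluated at $(Z_1,\dots,Z_\ell)$ unless
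stated otherwise. Sums over $t$ range over $\ell<t\le2\ell$. Put $u=L/12$.

\emph{Step 1: a pointwise inequality.}
For $-1<x\le1$ we have $\log(1+x)\le x-x^2/4$. Telescoping~\eqref{eq:bets}
gives
\begin{equation}\label{eq:pointwise}
\sum_{i=1}^\ell\big(\sigma_ib_i-\tfrac14b_i^2\big)\ \ge\ L\Phi-\log W_0 .
\end{equation}
The $Y_i$ are i.i.d.\ from $R=(P+Q)/2$. With fresh independent labels they are
labelled observations from $(R,R)$, where the level guarantee applies. By
convexity, $e^{L\Phi}\le1+e^L\Phi$. Hence $\E W_0\le2$.

\emph{Step 2: symmetrization.}
Let $X_t=\sigma_tg_t(Y_t)$. Let $\mathcal G_t$ be the $\sigma$-field of events
in $Z_1,\dots,Z_{2\ell}$ that are invariant under permutations of the first
$t$ indices. These $\sigma$-fields decrease with $t$. Since $g_t$ is symmetric
in $Z_1,\dots,Z_{t-1}$, the variable $X_t$ is $\mathcal G_{t-1}$-measurable.

By concavity, $X_t-\frac14X_t^2$ is at least the average of the function
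$\sigma_ib_i-\frac14b_i^2$ over positions $i$ and over tuples of $\ell$
distinct members of $Z_1,\dots,Z_t$ with $Z_t$ in position $i$. By
exchangeability, a bounded function of any such tuple has the same conditional
expectation given $\mathcal G_t$ as that function of $(Z_1,\dots,Z_\ell)$.
With~\eqref{eq:pointwise}, this gives
\begin{equation}\label{eq:reverse}
\E\big[X_t-\tfrac14X_t^2\mid\mathcal G_t\big]\ \ge\
U_t:=\frac1\ell\,\E[L\Phi-\log W_0\mid\mathcal G_t].
\end{equation}
Write $\sum_tU_t=L\bar\Phi-\bar w$, where $\bar\Phi$ and $\bar w$ are the
averages over $t$ of $\E[\Phi\mid\mathcal G_t]$ and
$\E[\log W_0\mid\mathcal G_t]$. We have $\E[1-\bar\Phi]\le\gamma$, and
$\E e^{\bar w}\le2$ by Jensen's inequality. By Markov's inequality,
\begin{equation}\label{eq:e1}
\sum_tU_t\ge L/2-u\qquad
\text{with probability at least }1-2\gamma-2e^{-u}.
\end{equation}

\emph{Step 3: the backward martingale.}
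Apply~\eqref{eq:mgf} with $c=1/4$, so that $\theta=1/32$ and
$V_t=X_t-\frac18X_t^2$. By~\eqref{eq:reverse},
$\E[e^{\theta(U_t-V_t)}\mid\mathcal G_t]\le1$. For $t'>t$, both $U_{t'}$ and
$V_{t'}$ are $\mathcal G_t$-measurable. Conditioning successively on
$\mathcal G_{\ell+1},\dots,\mathcal G_{2\ell}$ gives
$\E\exp(\theta\sum_t(U_t-V_t))\le1$. Hence
\begin{equation}\label{eq:e2}
\sum_tV_t\ge\sum_tU_t-u\qquad\text{with probability at least }1-e^{-u/32}.
\end{equation}

\emph{Step 4: the forward martingale.}
For a fixed function $h$, let $G(h)=\E[\sigma h(Y)-\frac1{16}h(Y)^2]$. The
function $g_t$ depends only on $Z_1,\dots,Z_{t-1}$. So the second bound
in~\eqref{eq:mgf} gives
$\E[e^{\theta(V_t-G(g_t))}\mid Z_1,\dots,Z_{t-1}]\le1$. Hence
\begin{equation}\label{eq:e3}
\sum_tG(g_t)\ge\sum_tV_t-u\qquad\text{with probability at least }1-e^{-u/32}.
\end{equation}

The events~\eqref{eq:e1}--\eqref{eq:e3} hold together with probability at
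least $1-2\gamma-4e^{-L/384}$. When they do, the concavity of $G$ gives
$G(g)\ge(L/2-3u)/\ell=L/(4\ell)$. This implies~\eqref{eq:witness} with
$c=1/16$.
\end{proof}

\subsection{Refinement and verification}

\begin{lemma}\label{lem:use}
Fix $g:\Y\to[-1,1]$ and $0<c\le1/4$, and suppose that
$L\ge\log(1/\eta)\ge1$.
\begin{enumerate}
\item[(a)] If $g$ is a $c$-witness for $(\nu_a,\nu_b)$, then
\texttt{Verify}$_c(g,a,b)$ fails with probability at most $e^{-2L}$. If $g$ is
not a $\frac c4$-witness, and in particular if $\nu_a=\nu_b$, it passes with
probability at most $e^{-2L}$.
\item[(b)] \texttt{Bisect}$(g,a,b)$ always makes $O(\ell+L)$ queries. Suppose
that $(a,b]$ contains exactly one change point and that $g$ is a
$\frac1{64}$-witness for $(\nu_a,\nu_b)$. Then the returned interval contains
that point with probability at least $1-e^{-2L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\kappa=L/\ell$.

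(a) Let $r=\lceil64\ell/c^2\rceil$, $X_t=\sigma_tg(Y_t)$ and
$V_t=X_t-\frac c2X_t^2$. The check passes when
$\sum_{t\le r}V_t\ge rc\kappa/2$. In the first case $\E[X-cX^2]\ge c\kappa$,
and in the second $\E[X-\frac c4X^2]<c\kappa/4$. By~\eqref{eq:mgf} and
Markov's inequality, either error has probability at most
$\exp(-\theta rc\kappa/4)=\exp(-rc^2\kappa/32)\le e^{-2L}$.

(b) We use the noisy binary search of \citet{FRPU}. It makes at most
$C\log(J/\epsilon)$ comparisons among $J$ ordered positions. If the
comparisons are independent and each is correct with probability at least
$3/4$, it finds the target with probability at least $1-\epsilon$. Here this
means $O(L)$ comparisons, each costing $O(1+\ell/L)$ queries.

It remains to check the comparisons. Let $c=1/64$, and let $D$ be the mean of
$g$ under $\nu_b$ minus its mean under $\nu_a$. Since $\E[\sigma g(Y)]=D/2$,
\eqref{eq:witness} gives $D\ge2c\kappa$. It also shows that $g$ has second
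moment at most $D/c$ under both distributions. By Chebyshev's inequality, an
average over $B\ge96/(c^2\kappa)$ observations deviates from its mean by $D/4$
or more with probability at most $16/(cDB)\le1/12$. If none of the three
averages does so, the comparison is correct.
\end{proof}

\subsection{Proof of the main upper bound}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By~\eqref{eq:range}, we have $L\ge1800$ and $e^{-L}\le\eta\delta$. The
certifying test rejects on $\M$ with probability at least $3/4$,
so~\eqref{eq:minsize} gives $L\lesssim n$.

\emph{Budget.}
Fix a candidate $(a,b]$, with no assumption on the environment inside it. If
the certifying test accepts $(\nu_a,\nu_b)$ with probability at least $5/8$,
then step~(ii) has at most $5/2$ rounds in expectation,
by~\eqref{eq:majority}. Otherwise the test rejects with probability at least
$1/4$. By Hoeffding's inequality, $\Phi$ then has power at least
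\[
1-(3/4)^{12}-2e^{-27n}\ge0.96 .
\]
By Theorem~\ref{thm:witness} and Lemma~\ref{lem:use}(a), each round then ends
the loop with probability at least $1/2$. In both cases the expected number of
rounds is at most $3$.

Each round costs $O(n)$, as do steps~(iii) and~(iv). With
Lemma~\ref{lem:scan} and $K\le2/s$,
\[
\E[\T]\lesssim mn_0+n_1/s+mn\lesssim\Hd+\Hl .
\]

\emph{False discoveries.}
If $\nu_{a'}\ne\nu_{b'}$, then $(a',b']$ contains a change point, which lies
within $\eta$ of $b'$. Intervals from different cells are disjoint. By
Lemma~\ref{lem:use}(a), condition~(b) of Definition~\ref{def:correct}
therefore fails with probability at most $Ke^{-2L}\le\delta/2$. This bound
does not use the limit on the number of change points.

\emph{Missed changes.}
Fix a significant change point. It can be missed in five ways.
\begin{itemize}
\item \texttt{Scan} omits its cell. This has probability at most $20m\beta$.
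\item Step~(ii) drops the cell. This has probability at most $2\beta$,
by~\eqref{eq:majority}.
\item Step~(ii) ends with a $g$ that is not a $\frac1{64}$-witness. This has
conditional probability at most $e^{-2L}$ in each round, and so probability at
most $3e^{-2L}$ in total.
\item The function $g$ is a $\frac1{64}$-witness, but \texttt{Bisect} errs.
This has probability at most $e^{-2L}$.
\item All of these steps succeed, but the last verification fails. Here
$(\nu_{a'},\nu_{b'})=(\nu_a,\nu_b)$, so this has probability at most
$e^{-2L}$.
\end{itemize}
Hence condition~(a) fails with probability at most
$m(20m\beta+2\beta+5e^{-2L})\le\delta/2$.
\end{proof}

\section{Proofs of lower bounds}\label{app:lower}

\subsection{Two reductions}

Each requirement in Definition~\ref{def:tests} bounds the probability of one
answer, uniformly over a family of tuples of distributions.

\begin{lemma}\label{lem:minimax}
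Fix a kind of test, its size and its errors. Suppose that, for every choice of
one finitely supported prior on each family, some test meets all the
requirements on average under these priors. Then a single test meets them
uniformly.
\end{lemma}

\begin{proof}
View a randomized test as its vector of answer probabilities, in $L^\infty$ of
the product of the dominating measures. The tests form a convex weak-$*$
compact set, on which each error probability is affine and continuous. By
compactness, it is enough to satisfy any finite collection of the constraints.

For such a collection, the attainable vectors of ``error probability minus its
bound'' form a compact convex set. Suppose that it misses the nonpositive
orthant. Strict separation then gives nonnegative weights for which the
weighted sum is positive for every test. Normalizing the weights within each
family gives priors that contradict the hypothesis.
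\end{proof}

For the rest of this appendix, fix a $(\delta,\eta)$-correct algorithm $\pi$
with $\sup_\nu\E_{\pi,\nu}[\T]\le T<\infty$. Let $q=\lfloor(m+1)/4\rfloor$, so
that $m/6\le q\le m/3$. Divide $[0,1]$ into $q$ equal \emph{regions}. The
\emph{core} of a region is its closed middle third, which is at distance at
least $3s$ from the ends of the region. Let $O_j$ be the list of returned
points within $\eta$ of core $j$, and let $\T_j$ be the number of queries in
region $j$.

We will draw the environment on region $j$ from a parameter $\omega_j$, where
the $\omega_j$ are independent and finitely supported. Each region will have
at most three interior change points, so there are at most $4q-1\le m$ in all.

\begin{lemma}\label{lem:product}
For each $j$, let $E_j$ be an event that is determined by $\omega_j$ and the
output, and that implies a violation of Definition~\ref{def:correct}. Let $J$
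be uniform on $\{1,\dots,q\}$ and independent of everything else. There is an
event $\mathcal B$, determined by the transcript of $\pi$, such that
\[
\P(\mathcal B)\le2\delta,\qquad \P(E_J\setminus\mathcal B)\le2\delta/q .
\]
\end{lemma}

\begin{proof}
The transcript $\mathcal H$ consists of the internal randomness, the
observations and the output. Its likelihood factorizes over the regions, so
the $\omega_j$ are independent given $\mathcal H$. The same is then true of
the $E_j$. Put $S=\sum_j\P(E_j\mid\mathcal H)$. We obtain
\[
\delta\ge\P\Big(\bigcup_jE_j\Big)\ge\E[1-e^{-S}]\ge\tfrac12\E[\min(1,S)].
\]
Take $\mathcal B=\{S>1\}$. Then $\P(\mathcal B)\le2\delta$, and
$\sum_j\P(E_j\setminus\mathcal B)=\E[S\,\mathbf 1_{S\le1}]\le2\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:simulate}

\begin{proof}
In both constructions, $\omega_j$ consists of a uniform \emph{type} $i$, a
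tuple of distributions drawn from a finitely supported prior $\Pi_i$, and an
independent position $u_j$ in the core.

The test draws $J$, the position $u_J$, and all $\omega_j$ with $j\ne J$. It
runs $\pi$, answering the queries in region $J$ from its own samples and
simulating the others. Suppose that the tested tuple is drawn from $\Pi_i$.
Until the test stops the run for lack of samples, the simulation then has the
law of the full experiment conditioned on region $J$ having type $i$. Write
$\P_i$ for this conditional law. Note that $\E[\T_J]\le T/q$.

\medskip\noindent\emph{A certifying test.}
There are three types. The prior $\Pi_0$ is on pairs $(R,R)$, the prior
$\Pi_1$ is on $\M$, and $\Pi_2$ is on arbitrary pairs. The position $u_j$ is
uniform on a grid in the core with mesh $3\eta$ and at least $1/(9q\eta)$
points. Given the pair $(P,Q)$, the environment in the region is $P$ to the
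left of $u_j$ and $Q$ from $u_j$ on.

Say that $\pi$ \emph{hits} region $j$ if $O_j$ consists of exactly one point,
and this point is within $\eta$ of $u_j$. Let $E_j$ be the event that region
$j$ has type $0$ and $O_j$ is nonempty, or has type $1$ and is not hit. The
only possible change point within $2\eta$ of the core is $u_j$. It is absent
in type $0$ and significant in type $1$. So Lemma~\ref{lem:product} applies.

Let $n=\lfloor48T/q\rfloor$. The test abstains if $\T_J>n$ or if $\mathcal B$
occurs. Otherwise it rejects if region $J$ is hit, and accepts if not. Then
\[
\P_2(\text{abstain})\le3\big(\tfrac1{48}+2\delta\big)\le\tfrac18,\qquad
\P_1(\text{accept})\le3\,\P(E_J\setminus\mathcal B)\le\frac{36\delta}m .
\]
Under $\P_0$, rejection implies $E_J\setminus\mathcal B$. Moreover, the
environment does not depend on $u_J$, so $u_J$ is still uniform on its grid
given $J$ and the transcript. A single returned point is within $\eta$ of at
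most one grid point. Hence
\[
\P_0(\text{reject})\le\frac{6\delta}q\cdot9q\eta=54\eta\delta .
\]
By Lemma~\ref{lem:minimax}, there is a certifying test of size $n$ and errors
$(54\eta\delta,36\delta/m)$. Under~\eqref{eq:range}, Lemma~\ref{lem:amplify}
with $r=2$ reduces these errors to at most $(\eta\delta,\delta/m)$. Therefore
$\Hl\le16mn\lesssim T$.

\medskip\noindent\emph{A screening test.}
There are two types. The prior $\Pi_0$ is on triples $(R,R,R)$, and $\Pi_1$ is
on triples $(R,P,Q)$ with $(P,Q)\in\M$. The position $u_j$ is uniform on a
grid in the core with mesh $2s$ and at least $1/(6qs)$ points. The environment
is $P$ on $[u_j-s,u_j)$, $Q$ on $[u_j,u_j+s)$, and $R$ on the rest of the
region. Let $E_j$ be the event that region $j$ has type $0$ and $O_j$ is
nonempty, or has type $1$ and $O_j$ is empty. Lemma~\ref{lem:product} applies
again.

Let $\T'$ be the number of queries in $[u_J-s,u_J+s)$. Put
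$n_0=\lfloor64T/q\rfloor$ and $n_1=\lfloor384Ts\rfloor$. The test clears if
$\T_J\le n_0$, $\T'\le n_1$, $O_J$ is empty, and $\mathcal B$ does not occur.
Otherwise it flags. Then
\[
\P_1(\text{clear})\le2\,\P(E_J\setminus\mathcal B)\le\frac{24\delta}m .
\]
Under $\P_0$, the mean of $\T_J$ is at most $2T/q$. The possible windows are
disjoint, and $u_J$ is uniform on its grid given $J$ and the transcript. So
the mean of $\T'$ is at most $6qs\cdot2T/q=12Ts$. By Markov's inequality,
\[
\P_0(\text{flag})\le\tfrac1{32}+\tfrac1{32}+4\delta+4\delta/q\le\tfrac18 .
\]
Lemmas~\ref{lem:minimax} and~\ref{lem:amplify} now give
$\Hd\le16(mn_0+n_1/s)\lesssim T$.
\end{proof}

\section{Proofs of the explicit rates}\label{app:rates}

\subsection{Proof of Proposition~\ref{prop:tournament}}

\begin{proof}
A majority vote over $j$ runs of a test with errors $\epsilon\le1/8$ has
errors at most $(4\epsilon)^{j/2}\le\epsilon^{j/6}$. So there is a test of
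size $n\lesssim r\,n_\M(\epsilon)$ with both errors at most
$\epsilon'=\epsilon^{2r}/6$ within the model. Let $\varphi(\cdot,\cdot)$ be
its rejection probability as a function of the two samples. Take
$\ell=\lceil C(n+\log(1/\epsilon'))\rceil$.

Fix $y\in\Y^\ell$ and two labellings $\sigma,\sigma'\in\{-1,1\}^\ell$. For
signs $a$ and $b$, let $y_{ab}$ consist of the first $n$ observations with
$\sigma_t=a$ and $\sigma'_t=b$. Define
\[
w(\sigma,\sigma')=\varphi(y_{--},y_{+-})\,\big(1-\varphi(y_{--},y_{-+})\big),
\]
and set $w=0$ if one of these three groups has fewer than $n$ observations.
Exchanging $\sigma$ and $\sigma'$ exchanges $y_{+-}$ and $y_{-+}$. Hence
$w(\sigma,\sigma')+w(\sigma',\sigma)\le1$. Let
$p(\sigma)=\E_{\sigma'}[1-w(\sigma,\sigma')]$ with $\sigma'$ uniform, and set
\[
\Phi(\sigma,y)=\mathbf 1\{p(\sigma)\le\epsilon^r/2\}.
\]

\emph{Level.}
For fixed $y$, let $A$ be the set of labellings with $\Phi=1$, and let $v$ be
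its uniform measure. For independent uniform $\sigma$ and $\sigma'$,
\[
v\,\epsilon^r/2\ \ge\
\E\big[\mathbf 1_A(\sigma)\mathbf 1_A(\sigma')(1-w(\sigma,\sigma'))\big]
\ \ge\ v^2/2,
\]
where the last step uses the symmetry between $\sigma$ and $\sigma'$. So
$v\le\epsilon^r$. When $P=Q$ the labels are independent of the observations,
and the level follows.

\emph{Power.}
Let $\sigma$ be the true labels under $(P,Q)\in\M$. Then $y_{--}$ and $y_{-+}$
are samples from $P$, and $y_{+-}$ is a sample from $Q$. For $C$ large, the
probability that some group is too small is at most $\epsilon'$. Thus
$\E[p(\sigma)]\le3\epsilon'$, and Markov's inequality gives
$\P(\Phi=0)\le6\epsilon'/\epsilon^r=\epsilon^r$.

Finally, a label test of size $\ell$ can be run on $\ell$ draws from each
distribution. It gives a certifying test that never abstains, and a screening
test with $n_0=0$. Theorem~\ref{thm:upper} then gives~\eqref{eq:plugin}.
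\end{proof}

\subsection{Proof of Corollary~\ref{cor:gauss}}

The testing bounds below follow standard lines \citep{CCT,PCV}. We include
them because each of the two error probabilities must be tracked separately.

\begin{proof}
\emph{Upper bound.}
By~\eqref{eq:plugin} and $\Delta\le1$, it is enough to show that
$n_\M(e^{-L})\lesssim\psi(L)/\Delta^2$ for $L\ge1$. The rescaled difference of
the sample means is $Z=\vartheta+\xi$, with $\xi\sim\mathcal N(0,I_d)$. Under
the null, $\vartheta=0$. Under the alternative, $\vartheta$ is $k$-sparse and
$\|\vartheta\|^2\ge n\Delta^2/2$. Each deviation bound below fails with
probability at most $e^{-L}/2$.

Suppose first that $k\ge\sqrt{dL}$, so that $\psi(L)\asymp L+\sqrt{dL}$. We
have $|\|\xi\|^2-d|\le C(\sqrt{dL}+L)$ and
$|\langle\vartheta,\xi\rangle|\le C\|\vartheta\|\sqrt L$. So $\|Z\|^2$
separates the hypotheses once $\|\vartheta\|^2$ is a large multiple of
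$\psi(L)$.

Suppose now that $k<\sqrt{dL}$. Put
\[
\lambda^2=4\log(1+\sqrt{dL}/k),\qquad h(z)=(|z|-\lambda)_+^2,\qquad
\bar h=\E h(\xi_1)\le1 .
\]
For $t\ge0$ we have $\P(h(\xi_1)>t)\le2e^{-\lambda^2/2}e^{-t/2}$. By
Bernstein's inequality, for any fixed set $A$ of coordinates,
\[
\Big|\sum_{j\in A}\big(h(\xi_j)-\bar h\big)\Big|
\le C\big(e^{-\lambda^2/4}\sqrt{dL}+L\big)\le C(k+L).
\]
We apply this to all coordinates under the null, and to those outside the
support $S$ of $\vartheta$ under the alternative. On $S$, the triangle
inequality gives
\[
\Big(\sum_{j\in S}h(Z_j)\Big)^{1/2}
\ge\|\vartheta\|-\lambda\sqrt k-\|\xi_S\|,
\qquad\text{and}\qquad\|\xi_S\|^2\le C(k+L).
\]
So $\sum_j(h(Z_j)-\bar h)$ separates the hypotheses once $\|\vartheta\|^2$ is
a large multiple of $k\lambda^2+k+L\asymp\psi(L)$.

\emph{Lower bound.}
Compare $n$ draws from $\mathcal N(0,I_d)$ with $n$ draws from
$\mathcal N(\mu,I_d)$, under two priors on $\mu$. The first is the point mass
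at $\Delta e_1$. Both Kullback--Leibler divergences then equal $n\Delta^2/2$.

For the second, take $k$ disjoint blocks of $b=\lfloor d/k\rfloor\ge d/(2k)$
coordinates. Independently in each block, give one uniform coordinate the
value $\pm\Delta/\sqrt k$, with a uniform sign. Put $a^2=n\Delta^2/k$. Under
the null, the likelihood ratio is a product of $k$ independent copies of
\[
\Lambda=\frac1b\sum_{j=1}^be^{-a^2/2}\cosh(a\xi_j).
\]
Here $\E\Lambda=1$, $\Lambda\ge e^{-a^2/2}$, and
$\operatorname{Var}\Lambda=(\cosh(a^2)-1)/b$. We have
$\E[\Lambda\log\Lambda]\le\operatorname{Var}\Lambda$ and
$-\log\Lambda\le(1-\Lambda)+(1-\Lambda)^2/\Lambda$. Since
$\cosh x-1=\frac12e^{-x}(e^x-1)^2$, both divergences are at most
\[
k\,e^{a^2/2}\operatorname{Var}\Lambda\le\frac{k^2}d\big(e^{a^2}-1\big)^2 .
\]

Apply the constructions of Appendix~\ref{app:simulate} with either prior. Take
$R=P=\mathcal N(0,I_d)$ throughout, and $Q=\mathcal N(\mu,I_d)$ in types $1$
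and $2$. All the resulting environments are Gaussian, and all their change
points are significant.

The screening test has $n_1\lesssim Ts$. It clears with probability at least
$7/8$ under the null, and at most $24\delta/m$ under the mixture. The
certifying test has $n\lesssim T/m$. It rejects with probability at least
$3/4$ under the mixture, and at most $54\eta\delta$ under the null. By data
processing, in each case one of the two divergences is at least $L/4$, where
$L=\log(m/\delta)$ for screening and $L=\log(1/(\eta\delta))$ for certifying.

The sample sizes do not depend on the prior. So the size $n$ of the sample
from $Q$ satisfies both
\[
n\Delta^2\ge L/2\qquad\text{and}\qquad
n\Delta^2\ge k\log\big(1+\sqrt{dL}/(2k)\big).
\]
Thus $n\gtrsim\psi(L)/\Delta^2$, which gives the two terms of the lower bound.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:single} and of~\eqref{eq:discrete}}

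\begin{proof}[Proof of Corollary~\ref{cor:single}]
For the upper bound, take the label test of
Proposition~\ref{prop:tournament} with $\epsilon=\eta$ and $r=1000$, so that
$L=1000\log(1/\eta)$. Run \texttt{LearnWitness} on $(\nu_0,\nu_1)$ and then
\texttt{Bisect}$(g,0,1)$. The budget is $O(\bar n(\eta))$. By
Theorem~\ref{thm:witness} and Lemma~\ref{lem:use}(b), the error probability is
at most $2e^{-L}+4e^{-L/384}+e^{-2L}\le\eta$.

For the lower bound, take a localization algorithm with budget $T$. Given $T$
draws from each of $P$ and $Q$, simulate a change from $P$ to $Q$ at a uniform
position $u\in(0,1)$. Reject if the estimate is within $\eta$ of $u$. This
test has power at least $1-\eta$ on $\M$. If $P=Q$, the estimate is
independent of $u$, so the test rejects with probability at most
$2\eta\le1/8$. A majority vote gives $n_\M(\eta)\lesssim T$,
and~\eqref{eq:minsize} gives $\log(1/\eta)\lesssim T$.
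\end{proof}

\begin{proof}[Proof of~\eqref{eq:discrete}]
We use the closeness test with unequal sample sizes of \citet{DK}. For any
integer $a\ge1$, it uses $a$ draws from $R$, and a further
$b=O(\rho^{-2}(d/\sqrt a+\sqrt d))$ draws from each of $R$ and $P$. With
probability at least $2/3$, it tells $R=P$ from
$\mathrm{TV}(R,P)\ge\rho/2$.

If $(P,Q)\in\M$, then every $R$ is at distance at least $\rho/2$ from $P$ or
from $Q$. Test both $(R,R)$ against $(R,P)$ and $(R,R)$ against $(R,Q)$, each
by a majority over $O(\log(m/\delta))$ runs, and flag if either test rejects.
This is a screening test with error $\delta/m$. Since $m\le1/s$, it gives
$\Hd\lesssim(ma+b/s)\log(m/\delta)$. Take
$a=\lceil(d/(ms\rho^2))^{2/3}\rceil$.
\end{proof}

\end{document}
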